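# What the Pocket Is Worth: Last-Iterate Rates for Distributed Dual Methods with Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The block-diagonal approximation method trains a linear model by running a line search on the dual problem. Since the primal objective can go up, the best model found so far is kept in a "pocket". We determine how much the pocket is worth for Lipschitz losses. After $T$ rounds, the pocket model has error $O(1/T)$. With backtracking, we show that the last model also has error $O(1/T)$, improving the known $O(1/\sqrt T)$ bound. In the worst case it loses a factor $\Theta(\sqrt{\gamma K})$ to the pocket, where $K$ is the number of machines and $\gamma$ is the first trial step. With exact line search, the worst-case error of the last model is $\Theta(1/\sqrt T)$, already for four instances on two machines. Finally, we give a line search that communicates only scalars and needs no pocket.

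## 1. Introduction

When training data are spread over several machines, the number of communication rounds often determines the training time. A distributed solver is therefore commonly stopped after a fixed budget, and the quality of the model it holds at that moment matters. For dual solvers this quality is hard to predict, because the function they decrease is not the one the user cares about.

We consider regularized empirical risk minimization (ERM) with instances $X_i\in\mathbb R^{n\times c_i}$:

$$
\min_{w\in\mathbb R^n}\ f^P(w):=g(w)+\sum_{i=1}^l\xi_i(X_i^Tw).\tag{1}
$$

With $X:=[X_1,\dots,X_l]$, its dual is

$$
\min_{\alpha}\ f(\alpha):=G(\alpha)+\psi(\alpha),\qquad G(\alpha):=g^*(X\alpha),\quad \psi(\alpha):=\sum_{i=1}^l\xi_i^*(-\alpha_i).\tag{2}
$$

We write $\xi$ for the total loss, $\Omega:=\operatorname{dom}\psi$, and $f^*:=\min f$. A dual point yields the model $w(\alpha):=\nabla g^*(X\alpha)$. Machine $k$ stores the instances in $J_k$, where $J_1,\dots,J_K$ partition the data.

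Lee and Chang (2017) solve (2) by minimizing a block-diagonal approximation and then searching along the resulting direction. The search, either exact or by backtracking, separates their method from its fixed-step predecessors. Because $f^P(w(\alpha^t))$ need not decrease, they return the best model seen, following the pocket algorithm of Gallant (1990). They regard this as a remedy for a feature of all dual methods.

We ask **how much accuracy the pocket saves, and whether it is the line search that makes it necessary.**

Existing results do not settle this. Linear rates for losses such as the hinge loss involve an error-bound constant that can be arbitrarily poor. Without that constant, $O(1/T)$ primal rates are known for averaged or best iterates (Yang, 2013; Bach, 2015; Ma et al., 2017). For the last iterate under a line search, the best guarantee we know converts an $O(1/T)$ dual rate (Lee and Wright, 2019a) into an $O(1/\sqrt T)$ primal rate (Dünner et al., 2016; Lee and Chang, 2017).

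We prove the following orders for the primal error, where $E$ is a scale constant defined in (13).

| Step size rule | With the pocket | Last iterate |
|---|---|---|
| Backtracking from $\gamma$, for $T\ge\gamma K$ | $KE/T$ | $\sqrt{\gamma K}\cdot KE/T$ |
| Exact line search | $KE/T$ | $KE/\sqrt T$ |
| Guarded line search (Algorithm 1) | $KE/T$ | $KE/T$ |

The upper bounds hold for every Lipschitz loss and every strongly convex regularizer. All four entries in the first two rows are attained, up to constants, on explicit regression problems. The two searches of Lee and Chang thus have the same rate with the pocket and different exponents without it.

Our main tool is an inequality saying that a method with bounded Armijo steps cannot follow a long plateau with a much steeper drop. It also gives an $O(1/T)$ bound on the last gradient of ordinary gradient descent with backtracking.

Section 2 recalls the method, and Section 3 introduces the guarded search. Section 4 proves the upper and lower bounds. Related works and applications follow in Sections 5 and 6. Section 7 states the limitations, and Section 8 concludes.

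## 2. Algorithm

The following two assumptions are in force throughout.

**Assumption 2.1** *The regularizer $g$ is proper, closed, and $\sigma$-strongly convex with $\sigma>0$. Each $\xi_i$ is finite and convex.*

It follows that $\nabla g^*$ is $(1/\sigma)$-Lipschitz and that the optimal value of (1) is $-f^*$. For iterates $\alpha^t\in\Omega$, let $f_t:=f(\alpha^t)$ and $w^t:=w(\alpha^t)$. The dual error, the primal error, and the duality gap are

$$
\epsilon_t:=f_t-f^*,\qquad \mathrm{err}_t:=f^P(w^t)+f^*,\qquad \mathrm{gap}_t:=\epsilon_t+\mathrm{err}_t .
$$

**Assumption 2.2** *The approximate Hessian at iteration $t$ is $a_tB$. Here $B\succeq0$ is block-diagonal with respect to the partition, $X^TX\preceq\sigma\Lambda B$, and $1\le a_t\le\Lambda$.*

The *default choice* is

$$
B=\sigma^{-1}\operatorname{diag}\big(X_{J_1}^TX_{J_1},\dots,X_{J_K}^TX_{J_K}\big),\qquad a_t=1,\qquad\Lambda=K,
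$$

which satisfies the assumption by the Cauchy–Schwarz inequality. A nonnegative multiple of the identity may be added to $B$, so all the matrices in the experiments of Lee and Chang are covered. We write $\langle u,z\rangle_B:=u^TBz$ and $\|u\|_B^2:=u^TBu$.

At iteration $t$, define

$$
\varphi_t(z):=\nabla G(\alpha^t)^T(z-\alpha^t)+\psi(z)-\psi(\alpha^t).
$$

The machines compute, each for its own block,

$$
d^t\in\arg\min_d\ \varphi_t(\alpha^t+d)+\frac{a_t}{2}\|d\|_B^2,\qquad \delta_t:=-\varphi_t(\alpha^t+d^t),\tag{3}
$$

and set $\alpha^{t+1}=\alpha^t+\eta_td^t$.

*Exact line search* takes a minimizer of $f(\alpha^t+\eta d^t)$ as $\eta_t$. *Backtracking* has parameters $\gamma\ge1$ and $\beta,\tau\in(0,1)$. It takes the first of $\gamma,\gamma\beta,\gamma\beta^2,\dots$ that satisfies the Armijo rule

$$
f(\alpha^t+\eta d^t)\le f_t-\tau\eta\delta_t .\tag{4}
$$

Lemma 4.1 shows that $\delta_t=0$ implies $\mathrm{gap}_t=0$. The method then stops, so we assume $\delta_t>0$ when proving rates.

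## 3. Distributed Implementation without a Pocket

### 3.1 A Guarded Line Search

Let $a_t=1$, and let $q(\alpha)$ be the decrease predicted by the sub-problem at $\alpha$:

$$
q(\alpha):=\max_z\ \nabla G(\alpha)^T(\alpha-z)+\psi(\alpha)-\psi(z)-\tfrac12\|z-\alpha\|_B^2 .\tag{5}
$$

A long step can lower $f$ and still land at a point where $q$ is large. The guarded search rejects such steps.

> **Algorithm 1: Guarded line search**
>
> **Input:** $\gamma,\beta,\tau,\ \alpha^t,\ d^t,\ q(\alpha^t),\ v=X\alpha^t,\ \Delta v=Xd^t$.
>
> For $\eta=\gamma,\gamma\beta,\gamma\beta^2,\dots$:
> 1. If (4) fails, go to the next $\eta$.
> 2. Each machine solves its block of (5) at $\alpha^t+\eta d^t$, using $v+\eta\Delta v$.
> 3. Add the $K$ local values to obtain $q(\alpha^t+\eta d^t)$.
> 4. If $q(\alpha^t+\eta d^t)\le q(\alpha^t)$, return $\eta$.

### 3.2 Cost per Iteration

Every machine already holds $v$ and $\Delta v$, so a trial communicates only scalars. As in the original method, $\Delta v$ is the only vector synchronized in an iteration. The local solutions at the accepted point give $d^{t+1}$. Extra local solves are therefore spent only on trials that pass (4) and fail the guard. By Theorem 4.9, there are $O(1+\log(\gamma\Lambda))$ trials for fixed $\beta$ and $\tau$.

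## 4. Analysis

### 4.1 Upper Bounds

We begin with standard one-step estimates. Let

$$
\hat\eta_t:=\min\Big\{1,\ \frac{\delta_t}{\Lambda\|d^t\|_B^2}\Big\},
$$

with $\hat\eta_t=1$ if the denominator is zero.

**Lemma 4.1** *We have $\mathrm{gap}_t=\sup_z\{-\varphi_t(z)\}$ and, for every $z$,*

$$
f(z)-f_t\ \ge\ \varphi_t(z)\ \ge\ -\delta_t-a_t\langle d^t,\,z-\alpha^t-d^t\rangle_B .\tag{6}
$$

*In particular, $\delta_t\ge a_t\|d^t\|_B^2$ and $\hat\eta_t\ge a_t/\Lambda$. For $\eta\in[0,1]$,*

$$
f(\alpha^t+\eta d^t)\le f_t-\eta\delta_t+\tfrac12\Lambda\eta^2\|d^t\|_B^2 .\tag{7}
$$

**Proof** The gap formula follows from $\nabla G(\alpha^t)=X^Tw^t$ and the identities

$$
g(w^t)+G(\alpha^t)=(w^t)^TX\alpha^t,\qquad \xi(X^Tw^t)=\sup_z\{-z^TX^Tw^t-\psi(z)\}.
$$

The first inequality in (6) is the convexity of $G$. The second holds because optimality in (3) means $-a_tBd^t\in\partial\varphi_t(\alpha^t+d^t)$. Taking $z=\alpha^t$ gives $\delta_t\ge a_t\|d^t\|_B^2$. Finally, (7) follows from the convexity of $\psi$, the smoothness of $g^*$, and Assumption 2.2. ∎

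**Definition 4.2** *The steps are admissible, with parameters $\gamma\ge1$, $\tau\in(0,1)$, and $\theta\in(0,1]$, if each $\eta_t$ satisfies (4) and $\theta\hat\eta_t\le\eta_t\le\gamma$.*

By (7), every positive $\eta\le\min\{1,2(1-\tau)\}\hat\eta_t$ satisfies (4). Hence backtracking is admissible with

$$
\theta=\beta\min\{1,2(1-\tau)\}.\tag{8}
$$

Put $\omega:=\tau\theta$ for admissible steps and $\omega:=1/2$ for exact line search. Using (4) in the first case and (7) at $\eta=\hat\eta_t$ in the second, we obtain

$$
f_t-f_{t+1}\ge\omega\,\hat\eta_t\delta_t .\tag{9}
$$

The next lemma is the key step. It bounds the latest decrease by the average rate of decrease over any preceding window.

**Lemma 4.3** *Suppose that every step satisfies (4) and $0<\eta_t\le\gamma$. Let $h_t:=\eta_t/a_t$. Then for all $0\le s\le T$,*

$$
f_T-f_{T+1}\ \le\ \frac{9\gamma}{2\tau}\cdot\frac{f_s-f_{T+1}}{\sum_{t=s}^Th_t}.\tag{10}
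$$

**Proof** Let $c:=\gamma/\tau$. For any $z\in\Omega$, (6) gives

$$
\begin{aligned}
\tfrac12\|\alpha^{r+1}-z\|_B^2-\tfrac12\|\alpha^r-z\|_B^2
&=-\eta_r\langle d^r,z-\alpha^r\rangle_B+\tfrac12\eta_r^2\|d^r\|_B^2\\
&\le h_r(f(z)-f_r)+h_r\Big[\big(\delta_r-a_r\|d^r\|_B^2\big)+\tfrac{\eta_r}{2}a_r\|d^r\|_B^2\Big].
\end{aligned}
$$

The bracket is at most $\gamma\delta_r$, and $h_r\le\eta_r$. By (4),

$$
\tfrac12\|\alpha^{r+1}-z\|_B^2-\tfrac12\|\alpha^r-z\|_B^2\le h_r(f(z)-f_r)+c\,(f_r-f_{r+1}).\tag{11}
$$

Define

$$
e_t:=f_t-f_{T+1},\qquad u_t:=\sum_{r=t}^Th_r,\qquad S_t:=\sum_{r=t}^Th_re_r .
$$

Sum (11) over $r=t,\dots,T$, once with $z=\alpha^{T+1}$ and once with $z=\alpha^t$:

$$
\begin{aligned}
-\tfrac12\|\alpha^{T+1}-\alpha^t\|_B^2&\le-S_t+ce_t,\\
\tfrac12\|\alpha^{T+1}-\alpha^t\|_B^2&\le u_te_t-S_t+ce_t .
\end{aligned}
$$

Adding these cancels the distances and leaves

$$
2S_t\le(u_t+2c)\,e_t .\tag{12}
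$$

Consequently,

$$
S_{t+1}=S_t-h_te_t\le S_t\Big(1-\frac{2h_t}{u_t+2c}\Big)\le S_t\Big(\frac{u_{t+1}+2c}{u_t+2c}\Big)^2,
$$

so $S_t/(u_t+2c)^2$ is nonincreasing in $t$.

If $u_s<c$, then (10) follows from $e_T\le e_s$. Otherwise, let $t\ge s$ be the largest index with $u_t\ge c$. Since $h_t\le c$, we have $u_t\le2c$ and hence $(u_t+2c)^2/u_t\le9c$. Using $e_r\ge e_T$ for $r\le T$, the monotonicity just proved, and (12) at $s$, we get

$$
e_T\le\frac{S_t}{u_t}\le 9c\,\frac{S_s}{(u_s+2c)^2}\le\frac{9c}{2}\cdot\frac{e_s}{u_s+2c}.
$$

This implies (10). ∎

The rest of this section uses one more assumption.

**Assumption 4.4** *The loss $\xi$ is $L$-Lipschitz continuous.*

Then $\Omega$ lies in the ball of radius $L$ about the origin (Rockafellar, 1970, Corollary 13.3.3), and we define

$$
D:=\sup_{z,z'\in\Omega}\|z-z'\|_B,\qquad E:=\max\{D^2,\ \mathrm{gap}_0\}.\tag{13}
$$

For the default choice, $D^2\le4L^2\max_k\|X_{J_k}\|^2/\sigma$. Lemma 4.1 gives

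$$
\mathrm{gap}_t\le\delta_t-a_t\|d^t\|_B^2+a_tD\|d^t\|_B .\tag{14}
$$

**Theorem 4.5** *Let $M:=4\Lambda E/\omega^2$ and $T\ge1$. With exact line search or admissible steps,*

$$
\min_{t\le T}\mathrm{gap}_t\le\frac{2M}{T},\qquad \mathrm{gap}_T\le\frac{M}{\sqrt T}.\tag{15}
$$

*With admissible steps, and in particular with backtracking,*

$$
\mathrm{gap}_T\le\sqrt{\frac{18\gamma\Lambda}{\omega}}\cdot\frac MT .\tag{16}
$$

**Proof** We first show that

$$
\mathrm{gap}_t^2\le M(f_t-f_{t+1}).\tag{17}
$$

By Lemma 4.1 and (9),

$$
(a_tD\|d^t\|_B)^2\le a_tE\delta_t\le\Lambda E\hat\eta_t\delta_t\le\Lambda E(f_t-f_{t+1})/\omega .
$$

If $\delta_t\le\Lambda E$, then $\|d^t\|_B\le D$ gives $\hat\eta_t\ge\delta_t/(\Lambda E)$, so $\delta_t^2\le\Lambda E(f_t-f_{t+1})/\omega$. If $\delta_t>\Lambda E$, then $\hat\eta_t=1$. In that case (9) and $f_t-f_{t+1}\le\epsilon_0\le E$ give $\delta_t^2\le E(f_t-f_{t+1})/\omega^2$. Since $\omega\le1\le\Lambda$, substitution in (14) proves (17).

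As $\epsilon_t\le\mathrm{gap}_t$, (17) yields $\epsilon_{t+1}\le\epsilon_t-\epsilon_t^2/M$, and therefore $\epsilon_t\le M/t$. Thus $\mathrm{gap}_T^2\le M\epsilon_T\le M^2/T$.

Now take $s=\lceil T/2\rceil$. Then $\epsilon_s\le2M/T$, and there are at least $T/2$ indices from $s$ to $T$. Averaging (17) over them gives the first bound in (15).

For admissible steps, $h_t\ge\theta/\Lambda$, so Lemma 4.3 gives

$$
f_T-f_{T+1}\le\frac{9\gamma}{2\tau}\cdot\frac{2M/T}{\theta T/(2\Lambda)}=\frac{18\gamma\Lambda M}{\omega T^2}.
$$

Together with (17), this proves (16). ∎

### 4.2 Lower Bounds

We now show that these rates are attained by the primal error itself, and hence also by the gap. Both examples use $g(w)=\frac12\|w\|^2$, the default choice of $B$, and $\alpha^0=0$. The instances are unit vectors $x_i$, and the losses are

$$
\xi_i(x_i^Tw)=\max_{z\in I_i}\ z\,(b_i-x_i^Tw)\tag{18}
$$

for compact intervals $I_i$. We take $I_i=[-U_i,U_i]$, which gives the absolute deviation loss $U_i|b_i-x_i^Tw|$.

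With $A:=X^TX$, the dual is $\frac12\alpha^TA\alpha-b^T\alpha$ on the box $\Omega=\prod_iI_i$. Any positive semidefinite $A$ with unit diagonal can be realized. Instances on the same machine will be orthogonal, so $B=I$. Writing $r^t:=b-A\alpha^t$, the point $\alpha^t+d^t$ is then the projection of $\alpha^t+r^t$ onto $\Omega$.

**Lemma 4.6** *Let $\alpha^*$ be dual optimal, and let $m_i$ be the distance from $\alpha_i^*$ to the nearer endpoint of $I_i$. Then $\mathrm{err}_t\ge\sum_im_i|r_i^t|$.*

**Proof** The $i$-th loss at $w^t$ is at least $\alpha_i^*r_i^t+m_i|r_i^t|$. Moreover,

$$
\tfrac12\|w^t\|^2+(\alpha^*)^T(b-X^Tw^t)\ge b^T\alpha^*-\tfrac12\|X\alpha^*\|^2=-f^* .
$$

Adding these proves the claim. ∎

In the first example, two instances act as a timer. They hold the step size at one until their dual variables reach their bounds. The search then takes one very long step.

**Theorem 4.7** *For every $T\ge5$, there is a problem with four instances on $K=2$ machines for which exact line search gives*

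$$
\mathrm{err}_T\ge\frac{KE}{416\sqrt T},\qquad \min_{t\le T}\mathrm{err}_t\ge\frac{KE}{416\,T}.
$$

**Proof** Let $\mu:=1/T$, $\varrho:=1-\mu\ge4/5$, and $N:=T-3$. Take

$$
A=\operatorname{diag}(A_0,A_0),\qquad A_0=\begin{pmatrix}1&-\varrho\\-\varrho&1\end{pmatrix}.
$$

One machine holds instances 1 and 3, and the other holds 2 and 4. We first describe the iterates under unit steps, and then check that the search takes those steps.

*The first pair.* Let $(b_1,b_2)$ be $(4,-1)$ if $N$ is even and $(-1,4)$ otherwise. Without bounds, unit steps generate $z^0=0$ and $z^{t+1}=(b_1+\varrho z_2^t,\ b_2+\varrho z_1^t)$. Thus

$$
z^{t+1}-z^t=\begin{cases}\varrho^t(4,-1)&\text{if }N-t\text{ is even},\\ \varrho^t(-1,4)&\text{otherwise}.\end{cases}
$$

Set $U_1:=z_1^{N-1}$ and $U_2:=z_2^N$. Each is a value reached just after an increase. Any two consecutive increments of a coordinate have a positive sum, so $2\le U_i\le4T$ and $-1\le z_i^t\le U_i$ for $t\le N$. The projection therefore has no effect before iteration $N$.

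The recursion gives $b_2+\varrho U_1=U_2$ and $b_1+\varrho U_2=U_1+\varrho^{N-1}(4\varrho-1)$. Since $4\varrho-1>\varrho^2$, the next iterations are as follows.

| $t$ | $(\alpha_1^t,\alpha_2^t)$ | $(d_1^t,d_2^t)$ |
|---|---|---|
| $N$ | $(U_1-\varrho^{N-1},\ U_2)$ | $(\varrho^{N-1},\ -\varrho^N)$ |
| $N+1$ | $(U_1,\ U_2-\varrho^N)$ | $(0,\ \varrho^N)$ |
| $N+2$ | $(U_1,\ U_2)$ | $(0,\ 0)$ |

*The second pair.* Let $U_3=U_4=6T$. We check below that these bounds are inactive. Write $(r_3^t,r_4^t)=p_t(1,1)+y_t(1,-1)$, and choose $b_3,b_4$ so that $p_0=2/\sqrt\varrho$ and $y_0=\sqrt\mu\,p_0$. A step $\eta$ multiplies $p_t$ by $1-\eta\mu$ and $y_t$ by $1-\eta(2-\mu)$. Unit steps thus preserve $y_t^2=\mu p_t^2$ and give $d_3^td_4^t=4\varrho^{2t}$.

*The step sizes.* Ignoring the bounds, the minimizing step along $d$ is $r^Td/(d^TAd)$, where

$$
d^TAd=\|d\|^2-2\varrho\,(d_1d_2+d_3d_4).
$$

For $t<N$, we have $d=r$ and the two products cancel, so $\eta_t=1$. For $t=N,N+1$, the sum of the products is nonnegative and $r^Td=\delta_t\ge\|d\|^2$, so the unconstrained step is at least one. A coordinate reaches its bound at $\eta=1$, and again $\eta_t=1$.

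At $t=N+2=T-1$, only the second pair moves, and the step is $(1+\mu)/(\mu(3-\mu))$. Substitution, with $\varrho^T\ge1/4$, gives

$$
p_T=\frac{2\varrho^T}{3-\mu}\,p_0\ge\frac13,\qquad |y_T|=\sqrt T\,p_T .
$$

*The error.* We have

$$
(\alpha_3^t,\alpha_4^t)=T(p_0-p_t)(1,1)+\frac{y_0-y_t}{2-\mu}(1,-1),
$$

and the minimizer for this pair is obtained by replacing $p_t,y_t$ with zero. Here $0<p_t\le p_0\le\sqrt5$, $y_0\le1$, and $|y_t|\le\sqrt{5T}$. Hence the iterates, the unit-step targets used above, and the minimizer all lie in $[-3T,3T]^2$. The bounds of the second pair are indeed inactive, and $m_3,m_4\ge3T$.

Lemma 4.6 now gives $\mathrm{err}_t\ge6T\max\{p_t,|y_t|\}$. This is at least $2T$ for every $t\le T$, and at least $2T^{3/2}$ at $t=T$. Finally, $D^2=4\sum_iU_i^2\le416T^2$ and $\mathrm{gap}_0=\sum_iU_i|b_i|\le47T$, so $KE\le832T^2$. ∎

For backtracking, no bound needs to become active. The acceptance threshold in (4) serves as the timer.

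**Theorem 4.8** *Let $K\ge4$ be even, $\beta=1/2$, $\tau\le1/2$, and $10\le\gamma K\le T$. There is a problem with one instance on each of $K$ machines for which backtracking gives*

$$
\mathrm{err}_T\ge\frac{\sqrt\tau}{12800}\cdot\sqrt{\gamma K}\cdot\frac{KE}{T},\qquad
\min_{t\le T}\mathrm{err}_t\ge\frac{\sqrt\tau}{3200}\cdot\frac{KE}{T}.
$$

**Proof** Let $\bar\eta$ be the trial step $\gamma2^{-i}$ that lies in $[4/K,8/K)$. Then $i\ge1$, and $\Gamma:=2\gamma/\bar\eta$ satisfies $\max\{4,\gamma K/4\}\le\Gamma\le T/2$. For a parameter $\nu\in[0,1/(20T)]$ chosen below, set

$$
\mu:=\frac1{20T\bar\eta},\qquad\lambda:=\frac{2(1+\nu)}{\bar\eta}.
$$

Note that $\lambda>1$, $\lambda+\mu<K$, and $\gamma\mu=\Gamma/(40T)\le1/80$. Choose $\mathbf s\in\{\pm1\}^K$ orthogonal to the all-ones vector $\mathbf 1$, and take

$$
A=\frac\mu K\mathbf 1\mathbf 1^T+\frac\lambda K\mathbf s\mathbf s^T+\frac{K-\lambda-\mu}{K-2}\Big(I-\frac{\mathbf 1\mathbf 1^T+\mathbf s\mathbf s^T}{K}\Big).
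$$

This matrix is positive definite with unit diagonal.

We ignore the box for now, so $d^t=r^t$. With $b=\mathbf 1+y_0\mathbf s$, we have $r^t=p_t\mathbf 1+y_t\mathbf s$ and $p_0=1$. A step $\eta$ multiplies $p_t$ by $1-\eta\mu$ and $y_t$ by $1-\eta\lambda$. In terms of $\zeta_t:=|y_t|/p_t$, rule (4) reads

$$
\eta R(\zeta_t)\le2(1-\tau),\qquad R(\zeta):=\frac{\mu+\lambda\zeta^2}{1+\zeta^2}.
$$

The function $R(\zeta)$ is increasing and $R(\zeta)/\zeta^2$ is decreasing. The step $\bar\eta$ meets the rule with equality at $\zeta_*$, where

$$
\zeta_*^2=\frac{2(1-\tau)-\bar\eta\mu}{2(\tau+\nu)}\in\Big[\frac12,\frac1\tau\Big].
$$

Define

$$
\varrho:=\frac{1+2\nu}{1-\bar\eta\mu},\qquad j:=\lceil T/\Gamma\rceil+4,\qquad N:=T-1-j\ge1,\qquad y_0:=\zeta_*\varrho^{1-N}.
$$

We have $1<\varrho^{2T}<2$. The run has three phases.

*Short steps.* A step $\bar\eta$ multiplies $\zeta_t$ by $\varrho$. By induction, for $t<N$ we have $\zeta_*^2/2<\zeta_t^2\le\zeta_*^2$, and thus $R(\zeta_*)/2<R(\zeta_t)\le R(\zeta_*)$. All trials of size at least $2\bar\eta$ fail, and $\eta_t=\bar\eta$.

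*One half step.* At $t=N$, we have $\zeta_N=\varrho\zeta_*$ and $R(\zeta_*)<R(\zeta_N)<2R(\zeta_*)$. Hence $\eta_N=\bar\eta/2$, and

$$
\zeta_{N+1}=\frac{\nu\varrho\zeta_*}{1-\bar\eta\mu/2}.
$$

*Long steps.* A step $\gamma$ multiplies $\zeta_t$ by $\chi:=(\gamma\lambda-1)/(1-\gamma\mu)\ge3\Gamma/4\ge3$. We choose $\nu$ so that

$$
\sqrt{2\gamma\lambda}\ \zeta_{N+1}\,\chi^{j-1}=1.\tag{19}
$$

Such a value exists by continuity. The left side vanishes at $\nu=0$. At $\nu=1/(20T)$ it exceeds one, because $\gamma\lambda\ge4$, $\zeta_{N+1}\ge1/(20\sqrt2\,T)$, and

$$
\chi^{j-1}\ge\frac{3\Gamma}{4}\cdot3^{j-2}\ge\frac{3\Gamma}{4}\cdot\frac{27T}{\Gamma}>20T .
$$

By (19) and induction, for $N<t<T$ we have

$$
\gamma R(\zeta_t)\le\gamma\mu+\gamma\lambda\zeta_t^2\le\tfrac1{80}+\tfrac12\le2(1-\tau).
$$

These $j$ iterations all accept $\gamma$. Therefore

$$
\zeta_T=\frac{\chi}{\sqrt{2\gamma\lambda}}\ge\frac34\sqrt{\frac{\gamma\lambda}{2}}\ge\frac{\sqrt{\gamma K}}4,\qquad
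p_t\ge1-T\bar\eta\mu-j\gamma\mu\ge\frac45\quad(t\le T).
$$

*The box and the error.* We have $\alpha^t=\mu^{-1}(1-p_t)\mathbf 1+\lambda^{-1}(y_0-y_t)\mathbf s$, and $|y_t|\le\sqrt{2/\tau}$ for $t<T$. Thus the unconstrained minimizer, and every point $\alpha^t+\eta r^t$ with $t<T$ and $0\le\eta\le\gamma$, have maximum norm at most

$$
\frac1\mu+2\sqrt{2/\tau}+\gamma\big(1+\sqrt{2/\tau}\big)\le\frac1{\mu\sqrt\tau}.
$$

Setting every $U_i$ equal to $U:=2/(\mu\sqrt\tau)$ leaves the run unchanged and gives $m_i\ge U/2$. Also $\mathrm{gap}_0=U\|b\|_1\le D^2=4KU^2$, so $KE=4K^2U^2$. Since $KU\le320T/\sqrt\tau$, Lemma 4.6 yields

$$
\mathrm{err}_t\ge\frac{KU}2\max\{p_t,|y_t|\}\ge\frac{\sqrt\tau\,KE}{2560\,T}\max\{p_t,|y_t|\}.
$$

Both claims follow from $p_t\ge4/5$ and $|y_T|\ge\sqrt{\gamma K}/5$. ∎

Combine these theorems with Theorem 4.5, keeping $\tau$ fixed. On the two examples, the ratio of the last error to the pocket error is $\Theta(\sqrt T)$ and $\Theta(\sqrt{\gamma K})$, respectively.

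### 4.3 The Guarded Line Search

The guard removes this loss, however large the first trial step is.

**Theorem 4.9** *Let $a_t=1$ and let $\theta$ be as in (8). Algorithm 1 returns $\eta_t\ge\theta/\Lambda$, and for every $T\ge1$,*

$$
\mathrm{gap}_T\le\frac{12E}{\tau\sum_{t<T}\eta_t}\le\frac{12\Lambda E}{\tau\theta\,T}.
$$

**Proof** We first show that the guard holds for $0<\eta\le1/\Lambda$. Let $\alpha^+=\alpha^t+\eta d^t$ and $\Delta w=w(\alpha^+)-w^t$. Assumption 2.2 gives $|\Delta w^TXz|\le\sqrt{\sigma\Lambda}\,\|\Delta w\|\,\|z\|_B$ for all $z$. Hence $X^T\Delta w=Bu$ for some $u$ with

$$
\|u\|_B^2\le\sigma\Lambda\|\Delta w\|^2\le\Lambda\eta\,\Delta w^TXd^t=\Lambda\eta\langle u,d^t\rangle_B .
$$

The middle inequality is the strong convexity of $g$. It follows that $\|d^t-u\|_B\le\|d^t\|_B$.

By convexity, $\varphi_t(\alpha^+)\le-\eta\delta_t$. Together with (6), this gives, for every $z\in\Omega$,

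$$
\begin{aligned}
\nabla G(\alpha^+)^T(\alpha^+-z)+\psi(\alpha^+)-\psi(z)
&=\varphi_t(\alpha^+)-\varphi_t(z)-\langle u,z-\alpha^+\rangle_B\\
&\le(1-\eta)\big(\delta_t-\|d^t\|_B^2\big)+\langle d^t-u,z-\alpha^+\rangle_B .
\end{aligned}
$$

Subtract $\frac12\|z-\alpha^+\|_B^2$ and maximize over $z$ to obtain

$$
q(\alpha^+)\le\delta_t-\|d^t\|_B^2+\tfrac12\|d^t-u\|_B^2\le\delta_t-\tfrac12\|d^t\|_B^2=q(\alpha^t).
$$

Every positive $\eta\le\min\{1,2(1-\tau)\}/\Lambda$ thus passes both tests, so $\eta_t\ge\theta/\Lambda$.

Write $q_t=q(\alpha^t)$. Then $\frac12\|d^t\|_B^2\le q_t\le q_0\le\mathrm{gap}_0\le E$, and (14) gives

$$
\mathrm{gap}_t\le q_t+D\sqrt{2q_t}\le\sqrt{6Eq_t}.
$$

We may assume $\mathrm{gap}_T>0$. For $t<T$ and $0\le x\le\epsilon_t$, rule (4) and the guard imply

$$
\epsilon_t-\epsilon_{t+1}\ge\tau\eta_tq_t\ge\tau\eta_t\max\{q_T,\ x^2/(6E)\}.
$$

Divide by the maximum, average over $x\in[\epsilon_{t+1},\epsilon_t]$, and sum over $t$:

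$$
\tau\sum_{t<T}\eta_t\le\int_0^\infty\frac{dx}{\max\{q_T,\ x^2/(6E)\}}=\frac{12E}{\sqrt{6Eq_T}}\le\frac{12E}{\mathrm{gap}_T}.
$$

This is the stated bound. ∎

Every long step that passes the guard improves the guarantee. For the default choice, the fixed step $1/K$ of Pechyony et al. (2011) passes both tests with $\tau=1/2$, so the same proof covers it. In terms of worst-case rates, the need for a pocket therefore comes from the line search.

## 5. Related Works

Our results relate to two lines of work. The first concerns primal guarantees for dual methods. Yang (2013) and Ma et al. (2017) obtain $O(1/T)$ rates for averaged iterates of fixed-step distributed methods. Bach (2015) bounds the best gap of a conditional gradient method, and our proof of (15) follows the usual argument for such results. Dünner et al. (2016) and Lee and Chang (2017) show that dual error $\epsilon$ implies primal error $O(\sqrt\epsilon)$ for any algorithm. This yields a last-iterate rate of $O(1/T)$ for accelerated methods, but only $O(1/\sqrt T)$ for the methods studied here. Theorem 4.5 removes that loss for backtracking, and Theorem 4.7 shows that it cannot be removed for exact line search.

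The second concerns the behavior of individual iterates in convex optimization. For safe constant steps, the norm of the proximal gradient mapping is nonincreasing (Beck, 2017). This already gives an $O(1/T)$ last-iterate bound for unit steps with $a_t=\Lambda$, a case for which we claim no novelty. Barzilai et al. (2025) prove that gradient descent on an $L$-smooth convex function has nonincreasing decreases for constant steps up to $1.75/L$, and that this fails for longer steps. Lemma 4.3 is an approximate form of that property for variable Armijo steps and composite objectives. Lee and Wright (2019a,b) prove $O(1/T)$ and $o(1/T)$ rates for the objective value under line search. Kornowski and Shamir (2024, 2026) show that long steps can harm the last iterate of a prescribed schedule. In our examples, the line search chooses the harmful step itself, and the dual objective decreases throughout.

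Several ingredients are borrowed. Inequalities like (11) are classical for Armijo searches (Burachik et al., 1995; Bello Cruz and Nghia, 2016). Using an earlier iterate as the comparison point is familiar from Shamir and Zhang (2013). We add the comparison with the final iterate so that the distances cancel. The oscillation between two eigendirections goes back to Akaike (1959). The function $q$ is a composite version of the regularized gap function of Fukushima (1992), who also used it as a merit function for line search.

## 6. Applications

### 6.1 Classification and Structured Prediction

Consider binary, multi-class, or structured SVM with the hinge loss, weight $C$, and $g(w)=\frac12\|w\|^2$. Here $\psi$ is linear on $\Omega$, so for feasible steps,

$$
f(\alpha^t+\eta d^t)=f_t-\eta\delta_t+\tfrac12\eta^2\|Xd^t\|^2 .
$$

The minimizer over feasible $\eta\in[0,\gamma]$ lies between $\hat\eta_t$ and $\delta_t/\|Xd^t\|^2$. It is therefore admissible with $\tau=1/2$ and $\theta=1$. *Capping the exact line search thus restores the $O(1/T)$ last-iterate rate.*

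If the columns of $X$ have norm at most $R$ and the partition is balanced, the default choice gives $KD^2\le4C^2l^2R^2$. This does not depend on the number of classes or output structures.

Without the cap, the failure in Theorem 4.7 also occurs for SVM. The lower ends of the intervals in that example are inactive, so all four may be set to $-6T$. Translating $\alpha$ by $6T\mathbf 1$ moves them to zero and replaces $b$ by $b+6\cdot\mathbf 1>0$. The losses (18) are then weighted hinge losses on the instances $x_i/(b_i+6)$. From the translated starting point, the residuals are unchanged and $E=O(T^2)$. Lemma 4.6 again gives an error of order $KE/\sqrt T$.

### 6.2 Smooth Losses

For smooth losses, converting dual accuracy into primal accuracy normally costs a factor of the condition number. Lemma 4.3 replaces it by $\gamma\Lambda$.

**Corollary 6.1** *In place of Assumption 4.4, let $\nabla\xi$ be $\rho$-Lipschitz, and put $\kappa:=1+\rho\Lambda\|B\|$. For admissible steps and $T\ge\lceil\kappa\rceil$,*

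$$
\mathrm{gap}_T\le\frac{14\gamma\Lambda}{\omega^2}\Big(1-\frac{\omega}{3\kappa}\Big)^{T-\lceil\kappa\rceil}\epsilon_0 .
$$

**Proof** Since $\psi$ is $(1/\rho)$-strongly convex, we may add $\|z-\alpha^t-d^t\|^2/(2\rho)$ to the right side of (6). Optimizing over $z$ gives $\mathrm{gap}_t\le\delta_t(1+\rho a_t\|B\|/2)$. Taking $z=\alpha^t$ gives $\|d^t\|_B^2\le2\rho\|B\|\delta_t$, so $1/\hat\eta_t\le1+2\rho\Lambda\|B\|$. With $a_t\le\Lambda\hat\eta_t$ and (9), we obtain

$$
\mathrm{gap}_t\le3\kappa\hat\eta_t\delta_t\le\frac{3\kappa}{\omega}(f_t-f_{t+1}).
$$

Hence $\epsilon_t\le(1-\omega/(3\kappa))^t\epsilon_0$. Now use the displayed bound at $t=T$, and apply Lemma 4.3 with $s=T-\lceil\kappa\rceil$ and $h_t\ge\theta/\Lambda$. ∎

### 6.3 Gradient Descent

The proof of Lemma 4.3 does not use the form $G=g^*\circ X$, so it applies outside ERM.

**Corollary 6.2** *Let $F$ be convex and differentiable with a minimizer $x^*$. Suppose that $x^{t+1}=x^t-\eta_t\nabla F(x^t)$, where $0<\eta_{\min}\le\eta_t\le\eta_{\max}$ and $F(x^{t+1})\le F(x^t)-\tau\eta_t\|\nabla F(x^t)\|^2$. Then for $T\ge1$,*

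$$
\|\nabla F(x^T)\|^2\le\frac{18\,\eta_{\max}^2\,W}{\tau^2\eta_{\min}^3\,T^2},\qquad
W:=\frac{\|x^0-x^*\|^2}{2\eta_{\max}}+\frac{F(x^0)-F(x^*)}{\tau}.
$$

**Proof** Take $G=F$, $\psi=0$, $B=I/\eta_{\max}$, and $a_t=\gamma=1$, so that $h_t=\eta_t/\eta_{\max}$. Let $s=\lceil T/2\rceil$. Summing (11) over $r<s$ with $z=x^*$ gives $F(x^s)-F(x^*)\le2\eta_{\max}W/(\eta_{\min}T)$. Substitute this in (10), and use $\tau\eta_{\min}\|\nabla F(x^T)\|^2\le F(x^T)-F(x^{T+1})$. ∎

Backtracking from a fixed trial step meets these conditions whenever $\nabla F$ is Lipschitz.

## 7. Discussion

Like the analysis of Lee and Chang (2017), ours assumes exact solutions of the sub-problems. We also require the matrices to be multiples of a single $B$, because the cancellation behind (12) uses one fixed seminorm. Re-evaluating the Hessian of a non-quadratic $g^*$ at every iteration is not covered.

The lower bound for backtracking is proved for step halving, and we have not determined the sharp dependence on $\tau$. Both hard problems depend on $T$. This is unavoidable for the losses used, since convergence on each fixed problem is eventually linear.

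All our results concern the worst case. We have not measured how often the guard rejects a step on real data, which determines its computational overhead.

## 8. Conclusions

We have determined the worst-case value of the pocket in the block-diagonal approximation method. It is a factor of order $\sqrt T$ under exact line search and of order $\sqrt{\gamma K}$ under backtracking. Bounding the step size gives the last model an $O(1/T)$ error without any error-bound assumption. One further acceptance test, using only scalar communication, makes its guarantee match that of the pocket.
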